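\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\en}{\varepsilon_n}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Exact Rates and Mesh Sizes for\\ Mesh-Based Penalized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mesh-based solution (MBS) of Ortiz and Simon turns penalized regression into a convex problem in the values of a function on a mesh. We determine how fine that mesh must be. The penalty may combine the $L_\ell$ norms of any finite collection of partial derivatives, pure or mixed, in any dimension. Suppose that $1<\ell<\infty$ and that the effective smoothness $\rho$ of the penalty exceeds $\max(1/2,1/\ell)$. With $n$ randomly placed observations, $m_j$ mesh points in coordinate $j$ and interpolation of degree $k$, the worst-case squared error of MBS has exact order
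\[
\big(n^{-1}\log^{\nu}n\big)^{2\rho/(2\rho+1)}+\textstyle\sum_j m_j^{-2\min(k+1,\,\beta_j)} .
\]
The exponents $\rho,\nu,\beta_j$ come from explicit linear programs, and the first term is the minimax rate. This yields a necessary and sufficient condition on the mesh for rate-optimality. For $\ell=1$ our bounds agree up to logarithms, and up to constants in one dimension and for the bivariate fused lasso. In one dimension the required number of knots is often the square root of what was previously asked for.
\end{abstract}

\section{Introduction}

Suppose that responses $y_1,\ldots,y_n$ are recorded at covariate values $x_1,\ldots,x_n\in[0,1]^p$, and that
\[
y_i=f^*(x_i)+w_i .
\]
The function $f^*$ is unknown. Given the covariates, the errors $w_i$ are independent with mean zero. Write $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$, with norm $\|\cdot\|_n$, and use the same notation for vectors in $\R^n$. Penalized regression estimates $f^*$ by minimizing
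\begin{equation}\label{eq:pen}
\|y-f\|_n^2+\lambda_nP(f),
\end{equation}
where $P$ measures roughness \citep{geer}. This problem is infinite dimensional and often hard to solve.

\citet{os} proposed to optimize only over the values on a mesh $D$. An interpolator $\Omega$ carries these values to the data, and a finite-difference penalty $P_D$ stands in for $P$. Their mesh-based solution (MBS) is $\tilde f=\Omega\tilde f_D$, where
\begin{equation}\label{eq:mbs}
\tilde f_D\in\operatorname{argmin}_{\theta\in\R^D}\ \|y-\Omega\theta\|_n^2+\lambda_nP_D(\theta).
\end{equation}
Their main theorem assumes sub-Gaussian errors and that $\{P\le1\}$ has $\delta$-entropy $O(\delta^{-\alpha})$ with $\alpha<2$. For $\lambda_n$ of order $n^{-2/(2+\alpha)}$ it gives
\[
\|\tilde f-f^*\|_n^2=O_P(\lambda_n+\Gamma_{n,m}),
\]
where $\Gamma_{n,m}$ is the amount by which $\tilde f$ fails to minimize \eqref{eq:pen}. They bound $\Gamma_{n,m}$ by the first power of the interpolation error, up to a term for the error in $P_D$. For $m$ knots in one dimension and interpolation of degree $k$, this leads them to require $m^{-(k+1)}<n^{-2/(2+\alpha)}$.

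This leaves the size of the mesh undetermined, for two reasons. First, the bound is conditional. A piecewise polynomial $\tilde f$ often has $P(\tilde f)=\infty$, and then $\Gamma_{n,m}=\infty$. Second, there is no lower bound, and no mesh size is derived for multivariate penalties, where an inexpensive method is most needed.

We prove an unconditional bound for the multivariate penalties of Ortiz and Simon, together with lower bounds that match it (up to logarithms in some cases with $\ell=1$). The interpolation error now enters squared. The underlying oracle inequality holds for every design and every regular mesh once the penalty is smooth enough, and for $\ell\ge2$ it needs only errors of finite variance. We also show that MBS is rate-optimal for some penalties under which \eqref{eq:pen} degenerates.

Section~\ref{sec:method} specifies the estimator and the exponents that govern it. Section~\ref{sec:other} reviews related results. Section~\ref{sec:theory} states the theorems and works out examples, and Section~\ref{sec:conc} lists what remains open. All proofs are in the supplement.

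\section{MBS Optimization}\label{sec:method}

The mesh $D$ is a product of regular divisions of $[0,1]$. In coordinate $j$ it has $m_j$ points with spacing $h_j=1/(m_j-1)$, so there are $M=m_1\cdots m_p$ parameters. The $m_j$ need not be comparable, and $M$ may exceed $n$. For a vector $a$ we write $|a|=\sum_j|a_j|$ and $\supp a=\{j:a_j\neq0\}$.

\subsection{Choosing the Penalty:}

Fix $1\le\ell<\infty$ and a finite set $\cR$ of nonzero multi-indices. We assume that $\cR$ contains a pure derivative in each coordinate, since otherwise every function of that coordinate would go unpenalized. Let $\cD^r$ be the partial derivative of order $r$. Let $\Delta^r$ take $r_j$ forward differences in each coordinate $j$, dividing each by $h_j$. Then
\[
P(f)=\sum_{r\in\cR}\|\cD^rf\|_\ell^\ell,\qquad
P_D(\theta)=h_1\cdots h_p\sum_{r\in\cR}\sum_i\big|[\Delta^r\theta]_i\big|^\ell,
\]
where $i$ runs over the positions at which the difference fits in the mesh. Derivatives are distributional. When $\ell=1$ they may be finite measures, so that total variation penalties are included. We use the seminorms $J=P^{1/\ell}$ and $J_D=P_D^{1/\ell}$, and we take worst cases over
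\[
\cF=\{f:\ \|f\|_2+J(f)\le1\}.
\]

\subsection{Choosing the Interpolator:}

We write $\Omega\theta(x)=\sum_{d\in D}o_d(x)\theta_d$ and fix an integer $k\ge0$ and a constant $C_0$. The interpolator must have three properties.
\begin{itemize}
\item[(I1)] $|o_d(x)|\le C_0$, and $o_d(x)=0$ unless $|x_j-d_j|\le C_0h_j$ for every $j$.
\item[(I2)] $\Omega$ recovers every polynomial of total degree at most $k$ from its values on $D$.
\item[(I3)] On each open half-cell (a box of the mesh refined by a factor of two), $\Omega\theta$ is a polynomial of degree at most $k$ in each variable.
\end{itemize}
The univariate moving local polynomial of \citet{os} qualifies, as do its tensor products. So does their multivariate rule, provided that one unisolvent set of nearby nodes is used throughout each half-cell. Property (I3) is needed only for lower bounds.

The objective in \eqref{eq:mbs} is a continuous coercive function of the fitted values and the differences, so a minimizer exists. Our results hold for any measurable choice of it.

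\subsection{Exponents of the MBS Problem:}

For $a\in[0,\infty)^p$ put
\[
H(a)=\max\{\langle r,a\rangle:\ r\in\cR,\ \supp r\subset\supp a\},\qquad H(0)=0 .
\]
To interpret $H$, take a bump that has width $h^{a_j}$ in the coordinates $j\in\supp a$ and is constant in the others. Its largest penalized derivative is about $h^{-H(a)}$ times its height. With $\kappa=\max(1/\ell-1/2,0)$, define
\begin{equation}\label{eq:lp}
\rho=\min_{a\ge0,\ |a|=1}H(a),\qquad
\beta_j=\min_{a\ge0,\ a_j=1}\{H(a)-\kappa|a|\},\qquad
\gamma_j=\min(k+1,\beta_j).
\end{equation}
The first two minima reduce to finitely many linear programs, one for each support. Let $\nu$ and $\nu_j$ be the dimensions of their sets of minimizers. The number $1/\rho$ plays the role of $\alpha$, and \emph{we assume throughout that $\rho>1/2$}, the counterpart of $\alpha<2$.

The statistical error and the mesh error will be
\begin{equation}\label{eq:rates}
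\en^2=n^{-\frac{2\rho}{2\rho+1}}(\log n)^{\frac{2\rho\nu+\tau}{2\rho+1}},\qquad
\Gamma_m=\sum_{j=1}^pm_j^{-2\gamma_j}(\log m_j)^{\tau_j}.
\end{equation}
If $\ell>1$, then $\tau=\tau_1=\cdots=\tau_p=0$. If $\ell=1$, then
\[
\tau=\min(\nu,1),\qquad
\tau_j=\begin{cases}0,&k+1<\beta_j,\\ \nu_j+1,&k+1=\beta_j,\\ \nu_j,&k+1>\beta_j.\end{cases}
\]

\section{Comparisons to Other Results}\label{sec:other}

For quadratic penalties, the effect of the number of knots has been studied at length for penalized splines \citep{cko,xiao,hs}. \citet{hs} obtain upper bounds with a statistical term and a knot term, also for tensor product splines. They take $\ell=2$, derivatives of a single order and splines of at least that degree, and they limit the number of knots from above. In that case our two terms have the same form as theirs. For $\ell<2$ the exponent $\beta_j$ is smaller than the order of the derivative, and mixed derivatives can change it.

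For $\ell=1$, \citet{mvdg} and \citet{tf} give optimal univariate rates with knots at the design points. \citet{ktf} treat pure derivatives on a lattice design. They suggest a version for scattered data and leave its analysis open. For the Hardy--Krause variation on a lattice, \citet{fgs} obtain $n^{-2/3}(\log n)^{(2p-1)/3}$, which equals our $\en^2$ for $\cR=\{0,1\}^p\setminus\{0\}$.

The nearest multivariate result with $\ell=1$ and a coarse grid is due to \citet{kfg}. For a second-order mixed variation, a lattice design and $m$ knots per coordinate, they bound the risk by a multiple of
\[
n^{-4/5}(\log n)^{(6p-3)/5}+m^{-2}.
\]
For the closely related penalty $\cR=\{0,2\}^p\setminus\{0\}$, with $k=1$ and a random design, we obtain $n^{-4/5}(\log n)^{(4p-3)/5}+m^{-3}$, and we show that $m^{-3}$ cannot be improved. We know of no earlier necessary and sufficient mesh condition for general $\cR$ and $\ell$.

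The form of $\en$ is familiar. \citet{lin} found it for tensor product Sobolev spaces with $\ell=2$. In periodic approximation theory, the description of widths through the value and the solution set of a linear program goes back to Dinh D\~ung and Galeev; see \citet{dtu} and \citet{cd}. Our contribution concerns the discretized estimator and its dependence on the mesh.

We borrow several techniques. The comparison of differences with derivatives of an interpolant follows the idea of \citet{deboor}. Keeping a decreasing number of large coefficients at each level is the device of \citet{bm}. The passage between empirical and population norms is a localization argument as in \citet{bbm}.

\section{MBS Theory}\label{sec:theory}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $p,\cR,\ell,k$ and the constants in the assumptions, but not on $n$, the mesh, $\lambda_n$ or $f^*$. We assume that $n$ and every $m_j$ exceed such a constant, and $\asymp$ means equality up to such constants.

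If $\ell\ge2$ we assume only $\E w_i^2\le\sigma^2$. If $\ell<2$ we assume $\E\exp(w_i^2/\sigma^2)\le2$. Both bounds are conditional on the design. We work in one of two settings.
\begin{itemize}
\item[(A)] $\rho>1/\ell$. The design and the mesh sizes are arbitrary.
\item[(B)] $\rho\le1/\ell$. The $x_i$ are iid with a bounded density, and $M\le n^A$ for a fixed $A>0$ with
\[
A\Big(\frac1\ell-\rho\Big)<\frac1\ell-\frac{2\rho}{2\rho+1}.
\]
\end{itemize}
Setting (A) always applies when $\ell\ge2$. In (B), the value $A=1$ is always allowed, and every $A$ is allowed when $\rho=1/\ell$. Some statements use one more condition.
\begin{itemize}
\item[(C)] The $x_i$ are iid with a density $\pi$ bounded above and away from zero, and all smooth $f$ satisfy $\|f\|_\infty\le C\{\|f\|_2+J(f)\}$.
\end{itemize}
The inequality in (C) is automatic under (A), by Lemma~\ref{lem:coef}. It also holds for $\cR=\{0,1\}^p\setminus\{0\}$, as one sees by applying $|g(x)|\le\int_0^1(|g|+|g'|)$ in each coordinate. Following Ortiz and Simon, we call this last penalty with $p=2$ and $\ell=1$ the \emph{bivariate fused lasso}.

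We never compare $\tilde f$ with a minimizer of \eqref{eq:pen}, so we do not need $P_D$ to be close to $P$. It is enough to move between the mesh and the cube at the price of a constant factor.

\begin{lemma}\emph{(Discretization Inequalities)}\label{lem:disc}
There are linear maps $S:\R^D\to C^\infty([0,1]^p)$ and $R:L_2([0,1]^p)\to\R^D$ such that
\[
RS\theta=\theta,\qquad P(S\theta)\le CP_D(\theta),\qquad P_D(Rf)\le CP(f)
\]
for all $\theta$ and $f$, and
\begin{equation}\label{eq:bias}
\|f-\Omega Rf\|_2^2\le C\,\Gamma_m\{\|f\|_2+J(f)\}^2 .
\end{equation}
\end{lemma}
\begin{proof}Given in Section~\ref{pf:disc}.\end{proof}

\begin{theorem}\emph{(Rate of Convergence)}\label{thm:upper}
Assume (A) or (B). There is a constant $C_1\ge1$ such that the following hold for every $\lambda_n\ge C_1\en^2$.
\begin{itemize}
\item[(a)] For every $f^*$ and every $\theta\in\R^D$,
\[
\E\big[\|\tilde f-f^*\|_n^2+\lambda_nP_D(\tilde f_D)\big]\le C\,\E\|\Omega\theta-f^*\|_n^2+C\lambda_n\{1+P_D(\theta)\}.
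\]
\item[(b)] If the $x_i$ have uniformly bounded densities, then
\[
\sup_{f^*\in\cF}\E\|\tilde f-f^*\|_n^2\le C(\lambda_n+\Gamma_m).
\]
\item[(c)] If (C) holds and $\lambda_n\ge\Gamma_m$, then $\|\tilde f-f^*\|_2^2=O_P(\lambda_n)$, uniformly over $f^*\in\cF$.
\end{itemize}
\end{theorem}
\begin{proof}Given in Sections~\ref{pf:noise} and~\ref{pf:upper}.\end{proof}

To compare (a) with the theorem of Ortiz and Simon, let $\theta$ be the restriction of $f^*$ to $D$. If its interpolation error is at most $\delta_m$ and $P_D(\theta)$ stays bounded, the risk is $O(\lambda_n+\delta_m^2)$. Their bound is $O_P(\lambda_n+\delta_m)$, and it needs control of the interpolation and penalty errors over the whole function class.

\begin{theorem}\emph{(Lower Bounds)}\label{thm:lower}
\begin{itemize}
\item[(a)] Let the $x_i$ be iid with a density bounded above and away from zero, and let the errors be normal with a fixed positive variance. For every estimator $\hat f$, and for $\|\cdot\|$ equal to either $\|\cdot\|_n$ or $\|\cdot\|_2$,
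\[
\sup_{f^*\in\cF}\Pr\Big\{\|\hat f-f^*\|^2\ge c\,(n^{-1}\log^\nu n)^{\frac{2\rho}{2\rho+1}}\Big\}\ge c .
\]
For the bivariate fused lasso, the threshold may be raised to $c\,\en^2=c\,n^{-2/3}\log n$.
\item[(b)] For each $j$, some $f^*\in\cF$ has $\|\Omega\theta-f^*\|_2^2\ge c\,m_j^{-2\gamma_j}$ for all $\theta\in\R^D$.
\item[(c)] Assume (A) or (B), together with (C), and let $\lambda_n\ge C_1\en^2$. There is a constant $C_2$ such that, whenever $m_j^{-\gamma_j}\ge C_2\en$,
\[
\sup_{f^*\in\cF}\Pr\big\{\|\tilde f-f^*\|_n^2\ge c\,m_j^{-2\gamma_j}\big\}\ge1/2 .
\]
\end{itemize}
\end{theorem}
\begin{proof}Given in Section~\ref{pf:lower}.\end{proof}

Part (c) does not follow from (b), because a mesh with $M>n$ may be able to fit $f^*$ at all the design points.

We say that the worst-case squared error has \emph{exact order} $v_n$ if it is $O_P(v_n)$ uniformly over $\cF$, and if for some $f^*\in\cF$ it exceeds $cv_n$ with probability at least $c$.

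\begin{corollary}\emph{(Exact Rate and Mesh Size)}\label{cor:exact}
Assume (A) or (B), together with (C) and normal errors of fixed positive variance. Suppose that $\tau=\tau_1=\cdots=\tau_p=0$, as is the case for every $\ell>1$, or that $P$ is the bivariate fused lasso. Take $\lambda_n=C_1(\en^2+\Gamma_m)$. Then, in both $\|\cdot\|_n$ and $\|\cdot\|_2$, the worst-case squared error of MBS has exact order
\[
\en^2+\sum_{j=1}^pm_j^{-2\min(k+1,\,\beta_j)}.
\]
In particular, MBS attains the minimax rate $\en^2$ if and only if $m_j\,\en^{1/\gamma_j}$ stays bounded away from zero for every $j$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, use Theorem~\ref{thm:lower}(a) if $\max_jm_j^{-\gamma_j}<C_2\en$, and parts (b) and (c) otherwise. The bivariate fused lasso has $\beta_j=1/2$ and $\nu_j=0$, so $\tau_j=0$ there too.
\end{proof}

In $\|\cdot\|_2$ the mesh condition is necessary however $\lambda_n$ is chosen, including by cross-validation, since Theorem~\ref{thm:lower}(b) applies to every $\theta$.

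\subsection{MBS Convergence Rates for Specific Penalties:}

The table lists solutions of \eqref{eq:lp}. In each row, $\nu_j=0$ when $\ell=1$.
\begin{center}
\begin{tabular}{lccc}
\hline
$\cR$ & $\rho$ & $\nu$ & $\beta_j$\\
\hline
one derivative of order $s$, $p=1$ & $s$ & $0$ & $s-\kappa$\\
all derivatives of total order $s$ & $s/p$ & $0$ & $s-p\kappa$\\
pure derivatives of orders $s_1,\ldots,s_p$ & $(\sum_i1/s_i)^{-1}$ & $0$ & $s_j(1-\kappa/\rho)$\\
$\{0,s\}^p\setminus\{0\}$ & $s$ & $p-1$ & $s-\kappa$\\
$\{(3,0),(0,3),(2,2)\}$ & $2$ & $1$ & $3-3\kappa/2$\\
\hline
\end{tabular}
\end{center}

In one dimension, Corollary~\ref{cor:exact} covers every $s$, $k$ and $\ell\in[1,\infty)$. The number of knots needed is
\[
m\asymp n^{\frac{s}{(2s+1)\min(k+1,\,s-\kappa)}},
\]
while the condition of Ortiz and Simon reads $m>n^{2s/((2s+1)(k+1))}$. Whenever $k+1\le s-\kappa$, the true requirement is the square root of theirs. For example, linear interpolation with $s=3$ needs $n^{3/14}$ knots in place of $n^{3/7}$. This agrees with the fast convergence of linear interpolation in their simulations. For $s=2$ and $k=\ell=1$, the requirement is $n^{4/15}$ in place of $n^{2/5}$.

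For the bivariate fused lasso, which is their multivariate example, the exact order is
\[
n^{-2/3}\log n+1/m_1+1/m_2
\]
on any mesh of polynomial size. Each coordinate therefore needs of order $n^{2/3}/\log n$ points, and raising $k$ does not help.

When $\rho<1/\ell$, there are arbitrarily narrow bumps of unit height with arbitrarily small penalty. For a continuously distributed design, the infimum of \eqref{eq:pen} is then zero and is approached by interpolating the noise. MBS can still be optimal. Take $p=6$, $\ell=1$, $k=2$ and all derivatives of order $5$, so that $\rho=5/6$ and $\gamma_j=2$. A mesh with $m_j\asymp n^{5/32}$ has $M\asymp n^{15/16}$ and satisfies (B). By Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(a), it attains the minimax rate $n^{-5/8}$ in the empirical norm.

\section{Conclusion}\label{sec:conc}

The worst-case error of MBS is the minimax rate plus one mesh term for each coordinate. All exponents can be computed from $\cR$, $\ell$ and $k$, so the order of the smallest adequate mesh is known before any data are seen.

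Two logarithmic gaps remain, both at $\ell=1$. If $\nu\ge1$, our bounds on the statistical term differ by $(\log n)^{1/(2\rho+1)}$, except for the bivariate fused lasso. If $\tau_j>0$, our bounds on the $j$th mesh term differ by $(\log m_j)^{\tau_j}$. We have not treated $\rho\le1/2$, irregular meshes or nonlocal interpolators, and we do not claim that the upper limit on $M$ in (B) is necessary.

\bigskip
\begin{center}{\large\bf SUPPLEMENTAL MATERIALS}\end{center}

\section{Notation and Theory}

Dilating $f$ about the center of the cube and then mollifying gives smooth functions that converge to $f$ in $L_2$, with $\limsup P$ at most $P(f)$. It is therefore enough to prove the inequalities of Lemmas~\ref{lem:disc} and~\ref{lem:coef} for smooth $f$. We fix an integer $q$ larger than $k$ and than every entry of every $r\in\cR$.

\subsection{Counting Resolution Levels}

For nonempty $U\subset\{1,\ldots,p\}$ and $a\ge0$ supported in $U$, let
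\[
H_U(a)=\max\{\langle r,a\rangle:\ r\in\cR,\ \supp r\subset U\}.
\]
This function is convex and piecewise linear. We have $H\le H_U$, with equality when $\supp a=U$. Thus $\rho$ is the smallest of the values of finitely many linear programs. Its set of minimizers is the union of the polytopes $F_U$, possibly empty, on which the program for $U$ takes the value $\rho$. The same description applies to $\beta_j$. There the polytopes are bounded, and $\beta_j>0$, because
\begin{equation}\label{eq:coercive}
H(a)-\kappa|a|\ge(\rho-\kappa)|a|,\qquad \rho>\kappa .
\end{equation}
Below, $t$ ranges over $\{0,1,2,\ldots\}^p$.

\begin{lemma}\label{lem:count}
Fix $\zeta>0$ and $b>\zeta/\rho$. For all $L\ge1$ and integers $i\ge0$,
\begin{gather}
\sum_{H(t)\le L}2^{\zeta|t|}+\sum_{H(t)>L}2^{\zeta|t|-b(H(t)-L)}\le CL^\nu2^{\zeta L/\rho},\label{eq:count}\\
\sum_{t:\,t_j=i}4^{-(H(t)-\kappa|t|)}\le C(1+i)^{\nu_j}4^{-\beta_ji}.\label{eq:count2}
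\end{gather}
\end{lemma}

\begin{proof}
By the theorem of \citet{hoffman}, the distance from a point to the solution set of a fixed, consistent system of linear inequalities is at most a constant times the largest violation.

Let $t$ have support $U$, with $|t|=i\ge1$ and $H(t)\le\rho i+x$. If $F_U$ is nonempty, Hoffman's bound at $t/i$ places $t$ within distance $Cx$ of $iF_U$. That set is covered by $C(1+i)^\nu$ unit balls. If $F_U$ is empty, then $H_U(t/i)\ge\rho+c$, and so $|t|\le Cx$. In all, there are at most $C(1+i)^\nu(1+x)^p$ such $t$.

The first sum in \eqref{eq:count} is therefore at most
\[
C\sum_{i\le L/\rho}2^{\zeta i}(1+i)^\nu(1+L-\rho i)^p\le CL^\nu2^{\zeta L/\rho}.
\]
For the second sum, split into the shells $L+i<H(t)\le L+i+1$ and apply this bound at $L+i+1$.

The same argument on the slice $a_j=1$ shows that at most $C(1+i)^{\nu_j}(1+x)^p$ vectors $t$ have $t_j=i$ and $H(t)-\kappa|t|\le\beta_ji+x$. Here, if $i=0$ or the polytope is empty, we get $i\le Cx$, and then $|t|\le Cx$ by \eqref{eq:coercive}. Summing over shells in $x$ gives \eqref{eq:count2}.
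\end{proof}

\subsection{Tensor Wavelet Basis}

We use a sufficiently smooth orthonormal wavelet basis of $L_2[0,1]$ from \citet{cdv}; see also \citet[Section 4.3.5]{gn}. We call the scaling functions level $0$ and number the wavelet levels $t=1,2,\ldots$. We need the following standard properties.
\begin{itemize}
\item Level $t$ has at most $C2^t$ elements. Each is supported in an interval of length at most $C2^{-t}$, and an interval of length $2^{-t}$ meets at most $C$ of these intervals.
\item Elements of level $t\ge1$ are orthogonal to all polynomials of degree at most $q$.
\item For $0\le r\le q$, we have $\|\psi^{(r)}\|_\infty\le C2^{t(r+1/2)}$ and $\|\sum c_\psi\psi^{(r)}\|_2^2\le C\sum4^{rt}c_\psi^2$, where $t$ is the level of $\psi$.
\end{itemize}
For a vector $t$, let $\cW_t$ be the set of tensor products whose $j$th factor has level $t_j$. Together these sets form an orthonormal basis of $L_2([0,1]^p)$. Let $c_t=(c_\psi)_{\psi\in\cW_t}$ be the coefficients of $f$ at level $t$. With $\bar\ell=\min(\ell,2)$, put
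\[
u_t=2^{H(t)-\kappa|t|}\|c_t\|_{\bar\ell}.
\]
Clearly $u_0\le C\|f\|_2$.

\begin{lemma}\label{lem:coef}
We have $\sup_{t\ne0}u_t\le CJ(f)$. If $\ell>1$, then $\sum_{t\neq0}u_t^2\le CJ(f)^2$. If $\rho>1/\ell$, then $\|f\|_\infty\le C\{\|f\|_2+J(f)\}$.
\end{lemma}

\begin{proof}
Since $\|\cdot\|_2\le\|\cdot\|_\ell$ on the cube when $\ell\ge2$, we may assume $\ell\le2$. For $t\ne0$, choose $r(t)\in\cR$ attaining $H(t)$. It differentiates only coordinates with $t_j\ge1$. In those coordinates, the vanishing moments let us integrate by parts without boundary terms:
\begin{equation}\label{eq:parts}
c_\psi=2^{|t|/2-H(t)}\int\Psi_\psi\,\cD^{r(t)}f,\qquad\psi\in\cW_t .
\end{equation}
Here $\Psi_\psi$ is a product of rescaled primitives of the factors of $\psi$. Its $j$th factor is supported in the same interval as that of $\psi$, is bounded by $C$, and is $C2^{t_j}$-Lipschitz on $[0,1]$. It has mean zero if $t_j\ge1$.

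In one variable, let $Q_0$ take the mean. For $s\ge1$, let $Q_s$ be the difference of the averaging operators over dyadic intervals of lengths $2^{-s}$ and $2^{1-s}$. For a vector $s$, let $Q_s$ be the tensor product. We claim that
\begin{equation}\label{eq:haar}
\|Q_s\Psi_\psi\|_1\le C2^{-|t|},\qquad\sup_z\sum_{\psi\in\cW_t}|Q_s\Psi_\psi(z)|\le C2^{-|s-t|}.
\end{equation}
The first bound is immediate. The second factors over coordinates, so consider one variable. For $s\ge t$, use the Lipschitz bound and the bounded overlap of supports. For $s<t$, the average of a factor over a dyadic interval of length $2^{-s}$ or $2^{1-s}$ is $O(2^{s-t})$. It vanishes unless the supporting interval contains an endpoint of the dyadic interval, which happens for at most $C$ factors. This proves \eqref{eq:haar}.

Now $\int\Psi_\psi g=\sum_s\int(Q_s\Psi_\psi)(Q_sg)$. H\"older's inequality and \eqref{eq:haar} give
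\[
\sum_{\psi\in\cW_t}\Big|\int(Q_s\Psi_\psi)(Q_sg)\Big|^\ell\le C2^{-|t|(\ell-1)}2^{-|s-t|}\|Q_sg\|_\ell^\ell .
\]
Since $1/2-\kappa=1-1/\ell$, it follows from \eqref{eq:parts} that
\begin{equation}\label{eq:conv}
u_t\le C\sum_{r\in\cR}\sum_s2^{-|s-t|/\ell}\|Q_s\cD^rf\|_\ell .
\end{equation}
The $Q_s$ are uniformly bounded on $L_\ell$, which proves the first assertion.

For $1<\ell\le2$, the square function inequality of \citet{burk} states that $\|(\sum_s|Q_sg|^2)^{1/2}\|_\ell\le C\|g\|_\ell$ when the $Q_s$ act in a single coordinate. Minkowski's inequality then gives $\sum_s\|Q_sg\|_\ell^2\le C\|g\|_\ell^2$. Applying this to one coordinate after another extends it to vectors $s$. The second assertion follows from \eqref{eq:conv} and Young's convolution inequality.

Finally, the part of $f$ at level $t$ is bounded by $C2^{|t|/2}\|c_t\|_\infty\le Cu_t2^{|t|/\bar\ell-H(t)}$. These bounds are summable when $\rho>1/\bar\ell$.
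\end{proof}

\subsection{Proofs of Theoretical Results}

\subsubsection{Discretization Lemma}\label{pf:disc}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
First let $p=1$, with spacing $h$. For each node $d$, let $g_d$ be the polynomial of degree at most $q$ that interpolates $\theta$ at $q+1$ consecutive nodes including $d$. Choose a smooth $\chi$, supported in $[-2/3,2/3]$ and equal to $1$ on $[-1/3,1/3]$, whose integer translates sum to $1$. Choose a bounded $\varphi$ on $[0,1/3]$ with $\int\varphi g=g(0)$ for all polynomials $g$ of degree at most $q$. Set
\[
S\theta(x)=\sum_d\chi\Big(\frac{x-d}h\Big)g_d(x),\qquad(Rf)_d=\int_0^{1/3}\varphi(z)f(d+hz)\,dz,
\]
using $d-hz$ at the last node. Within distance $h/3$ of $d$ we have $S\theta=g_d$, so $RS\theta=\theta$. Both maps reproduce polynomials of degree at most $q$.

Let $0\le r\le q$. The functional $\theta\mapsto(S\theta)^{(r)}(x)$ involves at most $C$ consecutive nodes near $x$, with coefficients $O(h^{-r})$. It annihilates polynomials of degree less than $r$. Summing by parts $r$ times gives
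\[
(S\theta)^{(r)}(x)=\sum_iA_i(x)[\Delta^r\theta]_i ,
\]
where $|A_i|\le C$ and $A_i$ is supported within distance $Ch$ of the $i$th node.

Likewise, $f\mapsto[\Delta^rRf]_i$ is integration against a function of size $O(h^{-r-1})$ supported within distance $Ch$ of that node. It annihilates the same polynomials. Integrating by parts $r$ times gives
\[
[\Delta^rRf]_i=\int B_i\,f^{(r)},
\]
where $|B_i|\le C/h$ and $B_i$ is also supported within distance $Ch$ of the node.

For general $p$, take tensor products of these maps. The two identities then hold for each $r\in\cR$, with product kernels. H\"older's inequality and the bounded overlap of supports give $P(S\theta)\le CP_D(\theta)$ and $P_D(Rf)\le CP(f)$.

It remains to prove \eqref{eq:bias}. Put $T=\Omega R$. By (I1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:local}
|Tf(x)|^2\le CM\int_{\{z:\ |z_j-x_j|\le Ch_j\text{ for all }j\}}f(z)^2\,dz .
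\end{equation}
So $T$ is bounded on $L_2$ and on $L_\infty$. By (I2) it reproduces polynomials of total degree at most $k$. Rescale the mesh to unit spacing and apply the Bramble--Hilbert lemma on a box around each cell. This gives
\begin{equation}\label{eq:bh}
\|g-Tg\|_2\le C\sum_{|r|=k+1}h_1^{r_1}\cdots h_p^{r_p}\|\cD^rg\|_2 .
\end{equation}
Let $\omega_t=\max_j2^{t_j}h_j$. To the part of $f$ with $\omega_t\le1$, apply \eqref{eq:bh} and the tensorized derivative bound for wavelet sums. To the rest, apply the boundedness of $T$. We obtain
\begin{align*}
\|f-Tf\|_2^2&\le C\sum_t\min(1,\omega_t)^{2k+2}\|c_t\|_2^2\\
&\le C\sum_{j=1}^p\sum_t\min(1,2^{t_j}h_j)^{2k+2}\,4^{-(H(t)-\kappa|t|)}\,u_t^2 .
\end{align*}
By homogeneity and \eqref{eq:coercive}, $H(t)-\kappa|t|\ge\beta_jt_j$. The coefficient of $u_t^2$ in the $j$th sum is therefore at most $h_j^{2\gamma_j}$. For $\ell>1$, Lemma~\ref{lem:coef} now gives \eqref{eq:bias}. For $\ell=1$, we bound $u_t$ by its supremum and use \eqref{eq:count2}. What is left is
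\[
\sum_{i\ge0}\min(1,2^ih_j)^{2k+2}(1+i)^{\nu_j}4^{-\beta_ji}\le Cm_j^{-2\gamma_j}(\log m_j)^{\tau_j}.\qedhere
\]
\end{proof}

\subsubsection{Noise Lemma}\label{pf:noise}

Let $Z$ be the smallest number such that
\begin{equation}\label{eq:Z}
|\langle w,\Omega\theta\rangle_n|\le Z\{\|\Omega\theta\|_n+\en J_D(\theta)\}\quad\text{for all }\theta\in\R^D.
\end{equation}
Note that $Z\le\|w\|_n$.

\begin{lemma}\label{lem:noise}
Under (A) or (B), $\E Z^2\le C\en^2$. If $\ell<2$, there is also a constant $C_3$ with $\Pr(Z>C_3\en)\le Cn^{-2}$.
\end{lemma}

\begin{proof}
Define $L$ and $N$ by $2^{-L}=\en(\log n)^{-\tau/2}$ and $N=L^\nu2^{L/\rho}$. From \eqref{eq:rates},
\begin{equation}\label{eq:LN}
L\asymp\log n,\qquad N\asymp n\en^2,\qquad2^{-L}\sqrt{N/n}\asymp\en^2(\log n)^{-\tau/2}.
\end{equation}
By Lemma~\ref{lem:disc}, $\Omega\theta=Tf$ where $f=S\theta$ and $J(f)\le CJ_D(\theta)$. By \eqref{eq:local} and the overlap bound, every design satisfies
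\begin{equation}\label{eq:trace}
\sum_{\psi\in\cW_t}\|T\psi\|_n^2\le C2^{|t|}.
\end{equation}
We condition on the design and identify functions with vectors in $\R^n$. The orthogonal projection onto a subspace $V$ is denoted by $\Pi_V$.

\medskip\noindent\emph{The case $\ell\ge2$.}
Let $V$ be spanned by the $T\psi$ at levels with $H(t)\le L$. Then $\dim V\le CN$ by \eqref{eq:count}. Lemma~\ref{lem:coef} and the Cauchy--Schwarz inequality give
\[
|\langle w,Tf\rangle_n|\le\|\Pi_Vw\|_n\|Tf\|_n+CJ(f)\Big(\sum_{H(t)>L}4^{-H(t)}\sum_{\psi\in\cW_t}\langle w-\Pi_Vw,T\psi\rangle_n^2\Big)^{1/2}.
\]
We have $\E\|\Pi_Vw\|_n^2\le CN/n$. By \eqref{eq:trace}, and \eqref{eq:count} with $b=2$, the double sum has expectation at most $C4^{-L}N/n\le C\en^4$. Hence $\E Z^2\le C\en^2$.

\medskip\noindent\emph{The case $\ell<2$.}
Let $\xi$ be a standard normal vector in $\R^n$. For a set $\mathcal A$, write $W(\mathcal A)=\E\sup_{g\in\mathcal A}\langle\xi,g\rangle_n$. Put
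\[
\cB=\{Tf:\ f\text{ smooth},\ J(f)\le1,\ \|Tf\|_n\le\en\}.
\]
We will show that
\begin{equation}\label{eq:width}
W(\cB)\le C\en^2
\end{equation}
for every design under (A), and outside a set of designs of probability $Cn^{-2}$ under (B).

This suffices. The sub-Gaussian comparison inequality, a consequence of Talagrand's majorizing measure theorem \citep[Sections 8.5--8.6]{vershynin}, states that
\[
\sup_{g\in\cB}|\langle w,g\rangle_n|\le C\big\{W(\cB)+x\,n^{-1/2}\sup_{g\in\cB}\|g\|_n\big\}
\]
with probability at least $1-2e^{-x^2}$, for any symmetric set $\cB$ and any $x>0$. Take $x^2=N$. By homogeneity, $Z$ is at most $C/\en$ times the left side, so the tail bound follows. The moment bound follows in turn from $Z\le\|w\|_n$ and $\E\|w\|_n^4\le C$.

\medskip\noindent\emph{Step 1: removing large coefficients.}
We choose $b>1/\rho$ and $0<\eta\le\kappa$ with
\begin{equation}\label{eq:beta}
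1-b\eta>\frac1{2\rho}.
\end{equation}
Under (A), take $\eta=\kappa$ and $b$ close to $1/\rho$. This is possible because $\rho>\kappa+1/2$. Under (B), take $b=2/\rho$ and $\eta$ small. Define $v\in(\ell,2]$ by $1/v=1/\ell-\eta$, and let $v'\in[2,\infty)$ be its conjugate exponent.

For $H(t)>L$, put $n_t=2^{|t|-b(H(t)-L)}$. Given $f$, select all coefficients at levels with $H(t)\le L$. At every other level, select the $\lfloor n_t\rfloor$ coefficients of largest absolute value. There is one exception: if $\tau=1$, we call the levels with $L<H(t)\le3L/2$ the \emph{middle levels} and select nothing there.

Let $f'$ be the unselected part of $f$, with coefficients $c_t'$. Outside the middle levels, $\|c_t'\|_\infty\le n_t^{-1/\ell}\|c_t\|_\ell$, and therefore
\begin{equation}\label{eq:stechkin}
\|c_t'\|_v\le n_t^{-\eta}\|c_t\|_\ell .
\end{equation}
By \eqref{eq:count}, at most $CN$ coefficients are selected. The logarithm of the number of possible selections is at most
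\[
\sum_{H(t)>L}n_t\log(C2^{|t|}/n_t)\le C\sum_{H(t)>L}n_t\{1+H(t)-L\}\le CN,
\]
where we used \eqref{eq:count} with a slightly smaller $b$.

For each selection, let $V$ be the span of the selected $T\psi$ and of a fixed subspace $V_0$ with $\dim V_0\le N+1$. We take $V_0=\{0\}$ except in one case of Step 3. Put $\xi^V=\xi-\Pi_V\xi$. Steps 2 and 3 will show that, for each fixed $V$,
\begin{equation}\label{eq:rem}
\E\sup_{J(f)\le1}\langle\xi^V,Tf'\rangle_n\le C\en^2 .
\end{equation}

Granting this, let $\cB_V$ be the part of $\cB$ that arises from functions with the given selection. For such $f$,
\[
\langle\xi,Tf\rangle_n\le\en\|\Pi_V\xi\|_n+\langle\xi^V,Tf'\rangle_n ,
\]
so $W(\cB_V)\le C\en^2$. The supremum over $\cB_V$ is an $\en n^{-1/2}$-Lipschitz function of $\xi$. By Gaussian concentration, taking the maximum over $e^{CN}$ selections adds at most $C\en\sqrt{N/n}\le C\en^2$ to the expectation. This gives \eqref{eq:width}.

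\medskip\noindent\emph{Step 2: the remainder outside the middle levels.}
By \eqref{eq:stechkin} and H\"older's inequality, level $t$ contributes at most $u_tX_t$ to $\langle\xi^V,Tf'\rangle_n$, where
\[
X_t=2^{\kappa|t|-H(t)}n_t^{-\eta}\Big(\sum_{\psi\in\cW_t}|\langle\xi^V,T\psi\rangle_n|^{v'}\Big)^{1/v'}.
\]
Each inner product is centered normal with variance at most $\|T\psi\|_n^2/n$. Let $G_t=\max_{\psi\in\cW_t}\|T\psi\|_n^2$. Using \eqref{eq:trace} and $1/v'=1/2-\kappa+\eta$, we find
\[
(\E X_t^2)^{1/2}\le Ce_tG_t^{\kappa-\eta},\qquad e_t=n^{-1/2}2^{-L}\,2^{|t|/2-(1-b\eta)(H(t)-L)} .
\]
Under (A) the factor $G_t^{\kappa-\eta}$ is absent, and we set $e_t'=0$.

Under (B), for a fixed $g$, the variables $Tg(x_i)^2$ are independent, bounded by $C\|g\|_\infty^2$, and have mean at most $C\|g\|_2^2$. Bernstein's inequality shows that, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:bern}
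\|Tg\|_n^2\le C\{\|g\|_2^2+\|g\|_\infty^2\,n^{-1}\log n\}
\end{equation}
for all $g$ in any prescribed family of polynomial size. We apply this to the wavelets with $2^{|t|}\le n^A$. With the same probability, every mesh cell contains at most $C(n/M+\log n)$ design points. Then \eqref{eq:local} gives $G_t\le C(1+Mn^{-1}\log n)$ at every level. Together these bounds yield
\[
(\E X_t^2)^{1/2}\le C(e_t+e_t'),\qquad e_t'=e_t\big\{\min(2^{|t|},n^A)\,n^{-1}\log n\big\}^{\kappa-\eta}.
\]
Since $H(t)\ge\rho|t|$ and $b=2/\rho$, we have $e_t\le n^{-1/2}2^{|t|(1/2-\rho+2\eta)}$. The resulting bound on $e_t'$ grows geometrically in $|t|$ up to $2^{|t|}=n^A$, and it decays geometrically afterwards. Thus
\[
\sum_te_t'\le C(\log n)^p\,n^{-1/\ell+\eta+A(1/\ell-\rho+\eta)}\le C\en^2,
\]
where the last step uses the strict inequality in (B) and a small enough $\eta$.

We now sum over levels, in either setting, using Lemma~\ref{lem:coef}, \eqref{eq:count} and \eqref{eq:beta}.
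\begin{itemize}
\item If $\ell>1$, then $\sum u_tX_t\le C(\sum X_t^2)^{1/2}$, and $\sum e_t^2\le C4^{-L}N/n\le C\en^4$.
\item If $\ell=1$ and $\nu=0$, then $\sum u_tX_t\le C\sum X_t$, and $\sum e_t\le Cn^{-1/2}2^{-L}2^{L/(2\rho)}\le C\en^2$.
\item If $\tau=1$, then again $\sum u_tX_t\le C\sum X_t$, now over the levels with $H(t)>3L/2$. Since \eqref{eq:beta} is strict, these levels have $\sum e_t\le C2^{-cL}L^\nu n^{-1/2}2^{-L}2^{L/(2\rho)}\le C\en^2$.
\end{itemize}
This proves \eqref{eq:rem} apart from the middle levels.

\medskip\noindent\emph{Step 3: the middle levels.}
Here $\ell=\tau=1$. By \eqref{eq:parts}, the middle part of $f$ equals $\sum_{r\in\cR}\int K_{r,z}\,\cD^rf(z)\,dz$, where
\[
K_{r,z}=\sum_{t\text{ middle},\ r(t)=r}\ \sum_{\psi\in\cW_t}2^{|t|/2-H(t)}\Psi_\psi(z)\,\psi .
\]
So it lies in the closed absolutely convex hull of the functions $K_{r,z}$. The map $z\mapsto K_{r,z}$ is $n^C$-Lipschitz in the supremum norm. We may therefore restrict $z$ to a fixed grid of polynomial size, at a cost of $C/n$ in \eqref{eq:rem}. We claim that on this grid
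\begin{equation}\label{eq:atoms}
\|(I-\Pi_{V_0})TK_{r,z}\|_n^2\le C4^{-L}N .
\end{equation}
For each $z$, at most $C$ terms per level in $K_{r,z}$ are nonzero.

Under (B), \eqref{eq:count} then gives $\|K_{r,z}\|_2^2\le C4^{-L}N$, and also
\[
\|K_{r,z}\|_\infty\le C2^{-L}\sum_{H(t)\le3L/2}2^{|t|}\le C2^{-L}N^{3/2}.
\]
Because $\rho>1/2$, we have $N^2\log n\le Cn$. So \eqref{eq:bern}, applied to this family, proves \eqref{eq:atoms} with $V_0=\{0\}$.

Under (A), consider the linear map that sends a vector $(a_\psi)$, indexed by the middle levels, to $\sum a_\psi2^{-b(H(t)-L)/2}T\psi$. By \eqref{eq:trace} and \eqref{eq:count}, its squared Hilbert--Schmidt norm as a map into $(\R^n,\|\cdot\|_n)$ is at most $CN$. Let $V_0$ be spanned by its first $\lceil N\rceil$ left singular vectors. The remaining singular values are at most $C$. The function $TK_{r,z}$ is the image of a vector with squared norm at most
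\[
C4^{-L}\sum_{H(t)>L}2^{|t|-(2-b)(H(t)-L)}\le C4^{-L}N,
\]
since \eqref{eq:beta} with $\eta=1/2$ says that $2-b>1/\rho$. This proves \eqref{eq:atoms} in both settings.

As $V_0\subset V$, the usual bound for a maximum of normal variables shows that the middle levels contribute at most $C\sqrt{\log n}\;2^{-L}\sqrt{N/n}$. By \eqref{eq:LN} this is at most $C\en^2$, which completes the proof of \eqref{eq:rem}.
\end{proof}

\subsubsection{Rate of Convergence for $\tilde f$}\label{pf:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a) and (b)]
Put $a=\|\tilde f-f^*\|_n$ and $a_0=\|\Omega\theta-f^*\|_n$. Comparing the objective at $\tilde f_D$ and at $\theta$ gives
\begin{equation}\label{eq:basic}
a^2+\lambda_nP_D(\tilde f_D)\le a_0^2+\lambda_nP_D(\theta)+2\langle w,\Omega(\tilde f_D-\theta)\rangle_n .
\end{equation}
By \eqref{eq:Z},
\[
\tfrac12a^2+\lambda_nP_D(\tilde f_D)\le2a_0^2+\lambda_nP_D(\theta)+3Z^2+2Z\en\{J_D(\tilde f_D)+J_D(\theta)\}.
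\]
If $\ell\ge2$ and $\lambda_n\ge\en^2$, then $2Z\en x\le\frac12\lambda_n(1+x^\ell)+2Z^2$ for all $x\ge0$. Apply this to the last two terms, absorb $\frac12\lambda_nP_D(\tilde f_D)$ on the left, and take expectations with Lemma~\ref{lem:noise}. This gives (a).

If $\ell<2$, take $C_1\ge4C_3$. On the event $\{Z\le C_3\en\}$ we have $2Z\en x\le\frac12\lambda_n(1+x^\ell)$, and the same argument applies. Off this event, bound the last term of \eqref{eq:basic} by $\frac12a^2+a_0^2+3\|w\|_n^2$. The additional expectation is at most $3(\E\|w\|_n^4)^{1/2}\Pr(Z>C_3\en)^{1/2}\le C/n$. This proves (a).

For (b), take $\theta=Rf^*$ and apply Lemma~\ref{lem:disc}.
\end{proof}

The next lemma is used for part (c) and again for the lower bounds.

\begin{lemma}\label{lem:norms}
Assume (A) or (B), together with (C). For every $\eta>0$ there is a constant $K$ with the following property, for all large $n$. If $\|g\|_\infty\le1$ and $\E[g(x_1)\,\Omega\theta(x_1)]=0$ for all $\theta$, then with probability at least $1-\eta$,
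\[
\|\Omega\theta\|_2+\en^{-1}|\langle g,\Omega\theta\rangle_n|\le K\{\|\Omega\theta\|_n+\en J_D(\theta)\}\quad\text{for all }\theta .
\]
\end{lemma}

\begin{proof}
Let $f=S\theta$. Since every $m_j$ exceeds a large constant, \eqref{eq:bias} gives $\|f-\Omega\theta\|_2\le\frac12\{\|f\|_2+J(f)\}$. Hence $\|f\|_2\le2\|\Omega\theta\|_2+J(f)$. By (C) and \eqref{eq:local},
\begin{equation}\label{eq:sup}
\|\Omega\theta\|_\infty\le C\{\|\Omega\theta\|_2+J_D(\theta)\}.
\end{equation}

Let $\|\cdot\|_\pi$ be the norm of $L_2(\pi)$, which is equivalent to $\|\cdot\|_2$. For $1\le\Lambda\le1/\en$, put
\[
\mathcal G=\{\Omega\theta:\ \|\Omega\theta\|_\pi\le\en,\ J_D(\theta)\le1/\Lambda\}.
\]
By \eqref{eq:sup}, its members are bounded by $C/\Lambda$. With $\xi$ now a vector of independent random signs, define
\[
Y=\E\sup_{f\in\mathcal G}\big|\|f\|_n^2-\|f\|_\pi^2\big|,\qquad Y'=\E\sup_{f\in\mathcal G}|\langle\xi,f\rangle_n| .
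\]
Lemma~\ref{lem:noise} for the errors $\xi$, with the Cauchy--Schwarz inequality, gives $Y'\le C\en(\en^2+Y)^{1/2}$. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt} give $Y\le CY'/\Lambda$. For large $\Lambda$ it follows that $Y\le C\en^2/\Lambda$ and $Y'\le C\en^2$.

By Markov's inequality, the supremum defining $Y$ is at most $\en^2/2$ with probability at least $1-C/\Lambda$. Fix $\Lambda$ so that this probability exceeds $1-\eta/2$. If $\|\Omega\theta\|_\pi>\Lambda\en J_D(\theta)$, rescaling $\Omega\theta$ to norm $\en$ places it in $\mathcal G$. So on this event, for all $\theta$,
\[
\|\Omega\theta\|_\pi\le\max\{\sqrt2\,\|\Omega\theta\|_n,\ \Lambda\en J_D(\theta)\}.
\]

Symmetrization and contraction also give $\E\sup_{f\in\mathcal G}|\langle g,f\rangle_n|\le CY'\le C\en^2$. By Markov's inequality and homogeneity, with probability at least $1-\eta/2$, all $\theta$ satisfy
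\[
|\langle g,\Omega\theta\rangle_n|\le C\eta^{-1}\en\max\{\|\Omega\theta\|_\pi,\ \Lambda\en J_D(\theta)\}.
\]
The last two displays prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Part (a) with $\theta=Rf^*$ and $\lambda_n\ge\Gamma_m$ gives $\|\tilde f-Tf^*\|_n^2=O_P(\lambda_n)$ and $J_D(\tilde f_D-Rf^*)=O_P(1)$. Lemma~\ref{lem:norms} with $g=0$ then gives $\|\tilde f-Tf^*\|_2^2=O_P(\lambda_n)$. Finally, $\|Tf^*-f^*\|_2^2\le C\lambda_n$ by \eqref{eq:bias}.
\end{proof}

\subsubsection{Lower Bounds}\label{pf:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For ease of notation let the error variance be $1$. Define $L$ by $4^{-L}=(n^{-1}\log^\nu n)^{2\rho/(2\rho+1)}$. Choose $U$ such that the polytope $F_U$ for $\rho$ has dimension $\nu$. Rounding the points of $(L/\rho)F_U$ down gives $\asymp L^\nu$ distinct integer vectors $t$. Each has $L/\rho-p\le|t|\le L/\rho$ and $H_U(t)\le L$.

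For each such $t$, take all integer frequencies $\omega$ supported in $U$ with $2^{t_j}\le\omega_j<2^{t_j+1}$ for $j\in U$. The sines and cosines at these frequencies, with period one and amplitude $\sqrt2$, form an orthonormal system. Its size is $N\asymp L^\nu2^{L/\rho}\asymp n4^{-L}$.

Draw $f^*$ with independent centered normal coefficients of variance $\delta^2/n$ in this system, where $\delta$ is a small constant. For $r\in\cR$, the derivative $\cD^rf^*$ vanishes unless $\supp r\subset U$. In that case it is centered normal at each point, with variance at most $C\delta^24^LN/n\le C\delta^2$. Also $\E\|f^*\|_2^2\le\delta^2$. Markov's inequality gives $\Pr(f^*\notin\cF)\le C\delta$.

Let $G$ be the empirical Gram matrix of the system. Pairing sines with cosines shows that $\tr G=N$. Since the density is bounded,
\[
\E\tr G^2\le\tr\{(\E G)^2\}+4N^2/n\le CN .
\]
The posterior covariance of the coefficients is
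\[
\Sigma=\frac{\delta^2}n(I+\delta^2G)^{-1}\succeq\frac{\delta^2}n(I-\delta^2G).
\]
Hence, for small $\delta$, both $\tr\Sigma$ and $\tr(G\Sigma)$ exceed $\delta^2N/(2n)$ with probability at least $1/2$. These traces bound from below the posterior expected squared loss of any estimator, in $\|\cdot\|_2$ and $\|\cdot\|_n$ respectively.

Given the data, either loss is the squared norm of a normal vector, so its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, it exceeds half its mean with probability at least $1/12$. Therefore, with probability at least $1/24-C\delta$, we have $f^*\in\cF$ and a loss of at least $\delta^2N/(4n)$. This proves the first claim.

For the bivariate fused lasso, $\cF$ contains $F/4$ for every distribution function $F$ on $[0,1]^2$. \citet{bgl} proved that the class of these distribution functions has $L_2$ entropy $\asymp x^{-1}\log^{3/2}(1/x)$ at radius $x$. At $x=\en$ this is of order $n\en^2$. Comparing a packing at radius $\en$ with a cover at radius $C\en$, we find $\lfloor e^{cn\en^2}\rfloor$ distribution functions with mutual $L_2$ distances between $\en$ and $2C\en$.

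These functions lie between $0$ and $1$. By Bernstein's inequality, a given pair has empirical distance at least $c'\en$ outside an event of probability $e^{-c''n\en^2}$. Discard functions until $2c<c''$. All pairs are then separated in both norms, with probability tending to one. Multiply the functions by a small constant $\delta$. The Kullback--Leibler divergences between the resulting laws of the data are at most $C\delta^2n\en^2$. Fano's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Write $h=h_j$ and $B=h^{\gamma_j}$. We construct smooth functions $f_0$ and $g_0$ such that
\begin{equation}\label{eq:test}
\begin{gathered}
\|f_0\|_2+J(f_0)\le C,\qquad\|f_0-Tf_0\|_2+\|g_0\|_2\le CB,\\
\int f_0g_0\ge cB^2,\qquad\int g_0\,\Omega\theta=0\ \text{ for all }\theta .
\end{gathered}
\end{equation}
Fix $\phi\in C_c^\infty(0,1/2)$ whose moments of orders $0,\ldots,k$ vanish and whose moment of order $k+1$ is positive. Let $\Phi(x)=\sum_{i=0}^{m_j-2}\phi(x_j/h-i)$.
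\begin{itemize}
\item If $\gamma_j=k+1$, take $f_0(x)=x_j^{k+1}$ and $g_0=B\Phi$. Then $\int f_0g_0=B^2\int z^{k+1}\phi(z)\,dz$, and \eqref{eq:bh} gives $\|f_0-Tf_0\|_2\le CB$.
\item If $\gamma_j=\beta_j$ and $\ell\ge2$, then $\beta_j$ is the highest order of a pure derivative in coordinate $j$ that appears in $\cR$. Take $f_0=g_0=B\Phi$. Only pure derivatives in that coordinate are nonzero, and those in $\cR$ are bounded.
\item If $\gamma_j=\beta_j$ and $\ell<2$, let $a$ attain $\beta_j$ in \eqref{eq:lp}, and take
\[
f_0(x)=g_0(x)=h^{H(a)-|a|/\ell}\prod_{i\in\supp a}\phi(x_i/h^{a_i}).
\]
For $r\in\cR$, the derivative $\cD^rf_0$ vanishes unless $\supp r\subset\supp a$. In that case $\|\cD^rf_0\|_\ell\le Ch^{H(a)-\langle r,a\rangle}\le C$. Also $\|f_0\|_2\asymp h^{H(a)-\kappa|a|}=B$.
\end{itemize}
In the last two cases, the bound on $\|f_0-Tf_0\|_2$ follows from the boundedness of $T$. In all three, the orthogonality in \eqref{eq:test} follows from (I3) by integrating first in $x_j$.

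For a small constant $\delta$, the function $f^*=\delta f_0$ lies in $\cF$. For every $\theta$,
\[
c\delta B^2\le\int g_0(f^*-\Omega\theta)\le CB\|f^*-\Omega\theta\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Keep $f^*=\delta f_0$ and take $C_2=1/\delta$, so that $\en\le\delta B$. The constants below do not depend on $\delta$. Put $g=g_0/\pi$. Then $\|g\|_\infty\le C$. This is clear in the first two cases above, and in the third it follows from (C). By \eqref{eq:test}, Lemma~\ref{lem:norms} applies to a constant multiple of $g$.

Theorem~\ref{thm:upper}(a) with $\theta=Rf^*$ gives
\[
\en^2\,\E P_D(\tilde f_D)\le C\en^2(1+\delta^2B^2/\lambda_n)\le C\delta^2B^2.
\]
The variable $\langle g,f^*-Tf^*\rangle_n$ has mean at least $c\delta B^2$. Its standard deviation is at most $C\delta B/\sqrt n\le C\delta^2B^2$. So, with probability at least $1/2$, the conclusion of Lemma~\ref{lem:norms} holds together with
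\begin{gather*}
\|g\|_n\le CB,\qquad\|f^*-Tf^*\|_n\le C\delta B,\qquad\en^2P_D(\tilde f_D)\le C\delta^2B^2,\\
\langle g,f^*-Tf^*\rangle_n\ge c\delta B^2-C\delta^2B^2 .
\end{gather*}
On this event, apply the lemma to $\tilde f_D-Rf^*$ and use $J_D\le1+P_D$:
\begin{align*}
|\langle g,\tilde f-Tf^*\rangle_n|&\le C\en\{\|\tilde f-f^*\|_n+\delta B\}+C\en^2\{1+P_D(\tilde f_D)\}\\
&\le CB\|\tilde f-f^*\|_n+C\delta^2B^2 .
\end{align*}
Also $|\langle g,f^*-\tilde f\rangle_n|\le CB\|\tilde f-f^*\|_n$. Adding these two bounds gives
\[
c\delta B^2-C\delta^2B^2\le CB\|\tilde f-f^*\|_n .
\]
For a small enough $\delta$, this yields $\|\tilde f-f^*\|_n\ge c\delta B$, as required.
\end{proof}

\end{document}
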